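\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\def\XX{\mathbb{X}}
\def\YY{\mathbb{Y}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cM{\mathcal{M}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\dn{\downarrow}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Fact}[Theorem]{Fact}
\theoremstyle{definition}
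\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{\bf Automatic stability of regularized linear inverse problems:\\ every rate except the linear one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small \noindent {\bf Abstract.}
With a convex piecewise linear-quadratic regularizer, a signal that is recovered exactly is also recovered with an error linear in the noise level $\delta$, whatever the measurement operator. We prove that this guarantee is incompatible with compressed sensing over continuous dictionaries. No convex regularizer that offers it can recover all combinations of two atoms of an analytic dictionary from fewer generic measurements than the dimension of the span of the dictionary. For $n\times n$ matrices of rank two, this means $n^2$ measurements. The obstruction is sharp in two ways. First, every slower rate, such as $\delta^{0.99}$ or $\delta\log(1/\delta)$, is attained for all operators and all solutions by an arbitrarily small convex perturbation of any semialgebraic regularizer. The perturbation is explicit for the nuclear norm, group sparsity, and isotropic total variation. Second, the linear rate itself is attainable on compact subsets of smooth models, and hence for low-rank matrices of bounded condition number.}

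\section{Introduction}\label{sec:intro}

A linear inverse problem asks for a signal $x_0$ in a Euclidean space $\XX$, given measurements $b_0=\Phi x_0$ taken by a linear operator $\Phi:\XX\to\YY$ that usually has a large kernel. The convex approach chooses among the feasible signals by means of a {\em regularizer}, which in this paper is any finite convex function $R:\XX\to\R$. It leads to the problem
\begin{equation}\label{p:P}
P(b):\qquad \min_{x\in\XX}\quad R(x)\quad\mbox{subject to}\quad \Phi x=b,
\end{equation}
with solution mapping $S(b):=\argmin\{R(x)\,|\,\Phi x=b\}$. We say that $R$ {\em recovers} $x_0$ from $\Phi$ if $S(\Phi x_0)=\{x_0\}$. The signals of interest are typically short combinations of elements of a {\em dictionary} $\cA\subset\XX$, that is, they belong to
\[
\Sigma_s(\cA):=\{\alpha_1a_1+\dots+\alpha_sa_s\,|\,\alpha_i\in\R,\ a_i\in\cA\}
\]
for a small $s$; see \cite{CRPW12}. For instance, if $\cA$ consists of the $n\times n$ matrices of rank one, then the nuclear norm recovers all of $\Sigma_s(\cA)$ from $\mathcal O(sn)$ Gaussian measurements with high probability \cite{RFP10,KKRT16}.

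Since data are inexact, one also wants the error to be proportional to the noise. The mapping $S$ is {\em isolated calm} at $b_0$ for $x_0$ \cite{DR14} if, for some $\kappa>0$ and some neighborhood $U$ of $x_0$,
\begin{equation}\label{eq:IC}
S(b)\cap U\subset x_0+\kappa\|b-b_0\|\B\quad\mbox{for all $b$ near $b_0$}.
\end{equation}
Nghia, Pham, Vo, and Vu \cite[Theorem~3.8]{NPVV26} characterized this property by the condition
\begin{equation}\label{eq:tan}
\Ker\Phi\cap T_{\partial R^*(\Img\Phi^*)}(x_0)=\{0\},
\end{equation}
where $T$ denotes the tangent cone. By \cite[Theorem~3.3]{NPV25}, the same condition characterizes {\em stable recovery}, the linear convergence rate of Tikhonov regularization; see also \cite{NP26} for least squares with a positive tuning parameter. When $R$ is piecewise linear-quadratic, \eqref{eq:IC} follows from uniqueness alone, for every $\Phi$ \cite[Remark~3.10]{NPVV26}. This fact has its origin in Robinson's theorem on polyhedral multifunctions \cite{R81} and, for the $\ell_1$ norm, in \cite{GSH11}. It fails for the $\ell_1/\ell_2$ norm, where a unique solution can have an error of order $\delta^{2/3}$ at noise level $\delta$ \cite[Example~3.15 and Remark~3.16]{NPVV26}. The general estimate available under quadratic growth is of order $\delta^{1/2}$ \cite{FNT23}.

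Such counterexamples concern particular regularizers. A signal model does not determine its regularizer, and the question of which convex function serves a model best has been studied from the viewpoint of sample complexity in \cite{TGV24}. Here we study it from the viewpoint of stability. Call $R$ {\em automatically calm} if \eqref{eq:IC} holds for every $\Phi$ and every $x_0$ that $R$ recovers from $\Phi$. Is there an automatically calm regularizer that recovers low-rank matrices from few measurements? If there is none, how close to the linear rate can such an unconditional guarantee come? We answer both questions.

\vspace{0.1in}
\noindent{\bf Our contributions.}
\begin{itemize}
\item We prove that the linear rate is out of reach for {\em all} convex regularizers (Theorem~\ref{thm:barrier}). If $\cA$ is an analytic dictionary and $R$ is automatically calm, even just at the multiples of single atoms, then $R$ fails to recover all of $\Sigma_2(\cA)$ from almost every operator with fewer than $\dim\spn\cA$ rows. No symmetry, homogeneity, or tameness of $R$ is assumed. This gives a converse to the piecewise linear-quadratic theory: on $\Sigma_2(\cA)$ with $\cA$ semialgebraic, automatically calm regularizers save at most a factor of four in measurements over polyhedral ones (Corollary~\ref{cor:semi}).

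\item We prove that every slower rate is within reach (Theorem~\ref{thm:repair}). Let $R$ be semialgebraic, $\ve>0$, and $\omega(\delta)/\delta\to\infty$ as $\delta\dn0$. There is a convex $\ve$-Lipschitz function $\Psi$ such that $R+\Psi$ has error at most $\omega(\delta)$ for small $\delta$, for {\em every} operator and at {\em every} solution. All sharp solutions of $R$ with sharpness constant above $\ve$ are still recovered. In the classical cases the construction is explicit (Theorem~\ref{thm:spec}). For example, when $1<p\le2$, the function $\sum_i\big(\sigma_i(X)+\ve\sigma_i(X)^p\big)$ of the singular values always has error $\mathcal O(\delta^{1/p})$.

\item We prove that on a compact subset of a smooth manifold, any regularizer can be replaced by an automatically calm one with an arbitrarily small loss in the sharpness constant (Theorem~\ref{thm:smooth}). Consequently, an automatically calm norm recovers the $n\times n$ matrices of rank at most $r$ and condition number at most $\nu<\infty$ from $\mathcal O(rn)$ measurements, with a constant independent of $\nu$. For $r\ge2$ and $\nu=\infty$, the required number jumps to $n^2$ (Corollary~\ref{cor:lowrank}).
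\end{itemize}

The exponent $1/p$ is familiar from Grasmair, Haltmeier, and Scherzer \cite{GHS08}, who obtained it for $\ell_p$ penalties and sparse signals under a restricted injectivity assumption on $\Phi$. The idea of adding a small strictly convex term without losing exact recovery appears in Lai and Yin \cite{LY13}. The new point in our second contribution is that no assumption on $\Phi$ is needed, although the model is curved. Its proof uses the active-manifold viewpoint of Lewis \cite{L02}.

\vspace{0.1in}
\noindent{\bf Outline of the paper.}
Section~\ref{sec:prelim} fixes notation and states the known results that we use. Section~\ref{sec:barrier} derives the geometric consequences of automatic calmness and the lower bound on the number of measurements. Section~\ref{sec:repair} constructs regularizers with almost linear rates. Section~\ref{sec:smooth} treats smooth models and combines the three results for low-rank matrices.

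\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\B$ for its closed unit ball. Standard convex analysis is taken from \cite{R70,RW98}. The directional derivative $R'(x;w)$ of a regularizer is the support function of $\partial R(x)$, and it is upper semicontinuous in $(x,w)$. For $\gamma:=R'(x;\cdot)$ we have
\begin{equation}\label{eq:face}
\partial\gamma(z)=\{v\in\partial R(x)\,|\,\la v,z\ra=\gamma(z)\}.
\end{equation}
A point $x$ solves $P(\Phi x)$ if and only if $\partial R(x)\cap\Img\Phi^*\ne\emptyset$. It is a {\em sharp solution with constant} $\alpha>0$ if $R(x+w)\ge R(x)+\alpha\|w\|$ for all $w\in\Ker\Phi$.

A {\em gauge} is a finite nonnegative sublinear function $\rho$. Every $v\in\partial\rho(x)$ satisfies $\la v,\cdot\ra\le\rho$ and $\la v,x\ra=\rho(x)$. If $\lambda>R(0)$, the gauge $\rho(x):=\inf\{t>0\,|\,R(x/t)\le\lambda\}$ of the set $\{R\le\lambda\}$ satisfies
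\begin{equation}\label{eq:level}
\{\rho<1\}=\{R<\lambda\}\quad\mbox{and}\quad\{\rho=1\}=\{R=\lambda\}.
\end{equation}
Hence a point of $\{R=\lambda\}$ solves \eqref{p:P} for $R$ exactly when it does so for $\rho$.

\begin{Fact}[Polyhedrality \cite{K59}]\label{fact:Klee}
Let $\gamma$ be finite and sublinear. Suppose that for all $y,z$ there is $t>0$ such that $\gamma$ is affine on $[y,y+tz]$. Then $\gamma$ is polyhedral.
\end{Fact}

Indeed, by compactness $\gamma$ is piecewise affine on every segment, and hence piecewise linear on every two-dimensional subspace. So all planar projections of the compact convex set $\partial\gamma(0)$ are polygons, and Klee's theorem states that such a set is a polytope.

Manifolds are embedded in $\XX$, and their components may have different dimensions. If $\cM$ is a $C^k$ manifold with $k\ge2$, the nearest-point projection $\pi$ onto $\cM$ is single-valued and $C^{k-1}$ on an open set containing $\cM$, and $x-\pi(x)$ is normal to $\cM$ at $\pi(x)$ \cite{LM08}. We denote by $P_y$ the orthogonal projection onto the tangent space at $y\in\cM$.

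The next result rests on Verdier stratifications \cite{V76}. The word {\em definable} refers to an o-minimal structure on the real field. All semialgebraic functions are definable.

\begin{Fact}[Projection formula \cite{BHS24,DDJ21}]\label{fact:strat}
Let $R$ be a definable regularizer. There is a finite partition of $\XX$ into $C^3$ manifolds on each of which $R$ is $C^3$, with the following property. For each member $\cM$ and each $x_0\in\cM$ there is $C>0$ such that
\[
\|P_yv-\nabla_{\cM}R(y)\|\le C\|x-y\|
\]
for all $x\in\XX$ and $y\in\cM$ near $x_0$ and all $v\in\partial R(x)$. Here $\nabla_\cM R$ is the gradient of $R|_\cM$.
\end{Fact}

\begin{Fact}[Convex interpolation \cite{ALM18}]\label{fact:interp}
Let $\cC\subset\XX$, $\phi:\cC\to\R$, and $G:\cC\to\XX$. Suppose that for some $c>0$,
\[
\phi(x')\ge\phi(x)+\la G(x),x'-x\ra+c\|G(x')-G(x)\|^2\quad\mbox{for all }x,x'\in\cC.
\]
Then some convex function $f:\XX\to\R$ with Lipschitz gradient satisfies $f=\phi$ and $\nabla f=G$ on $\cC$.
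\end{Fact}

For $X\in\R^{n_1\times n_2}$, let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values, continued by zeros, and let $\|X\|_*$ be their sum. Mirsky's inequality \cite{M60} reads
\begin{equation}\label{eq:Mirsky}
\textstyle\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*.
\end{equation}

\begin{Fact}[Functions of singular values \cite{L95,LS01}]\label{fact:spec}
Let $\phi:\R_+\to\R_+$ be convex and $C^1$ with $\phi(0)=0$. Then $f(X):=\sum_i\phi(\sigma_i(X))$ is convex, and it is differentiable if $\phi'(0)=0$. Each $V\in\partial f(X)$ has the form $\sum_iv_iu_iw_i^T$, where $X=\sum_i\sigma_iu_iw_i^T$ is a singular value decomposition and $v_i=\phi'(\sigma_i)$ whenever $\sigma_i>0$. Moreover, for every $C^2$ function $g:\R\to\R$, the function $X\mapsto\tr g(X^TX)$ is $C^2$ with gradient $2Xg'(X^TX)$.
\end{Fact}

\section{Automatic calmness and the number of measurements}\label{sec:barrier}

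We begin with a pointwise form of the central notion.

\begin{Definition}[Automatic calmness]
A regularizer $R$ is {\em automatically calm at} $x_0$ if $S$ is isolated calm at $\Phi x_0$ for $x_0$, for every linear operator $\Phi$ from which $R$ recovers $x_0$. It is {\em automatically calm} if this holds at every $x_0\in\XX$.
\end{Definition}

For $w\ne0$, call $x$ a {\em $w$-minimizer} of $R$ if it minimizes $R$ on the line $x+\R w$. Limits of $w$-minimizers are $w$-minimizers. The next result is what the criterion \eqref{eq:tan} of \cite{NPVV26} becomes when all operators are considered at once.

\begin{Proposition}[Reduction to lines]\label{prop:line}
The following are equivalent:
\begin{itemize}
\item[{\bf(i)}] $R$ is automatically calm at $x_0$.
\item[{\bf(ii)}] If $t_k\dn0$, $w_k\to w\ne0$, and all points $x_0+t_kw_k$ are $w$-minimizers, then $x_0$ is not the only minimizer of $R$ on $x_0+\R w$.
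\end{itemize}
In this case, the restriction of $R$ to any subspace containing $x_0$ is automatically calm at $x_0$. If also $\lambda:=R(x_0)>R(0)$, then the gauge $\rho$ of $\{R\le\lambda\}$ is automatically calm at every positive multiple of $x_0$.
\end{Proposition}

\begin{proof}
To prove [{\bf(i)}$\Rightarrow${\bf(ii)}], let $\Phi$ be the orthogonal projection onto $w^\perp$. The points $x_k:=x_0+t_kw_k$ belong to $S(\Phi x_k)$, and $\|\Phi(x_k-x_0)\|=o(\|x_k-x_0\|)$. Thus \eqref{eq:IC} fails, and the solution $x_0$ cannot be unique.

For [{\bf(ii)}$\Rightarrow${\bf(i)}], suppose that $R$ recovers $x_0$ from $\Phi$ and that \eqref{eq:IC} fails. There are $x_k\in S(\Phi x_k)$ with $x_k\to x_0$ and $t_k:=\|x_k-x_0\|>k\|\Phi(x_k-x_0)\|$. Along a subsequence, $(x_k-x_0)/t_k$ converges to a unit vector $w\in\Ker\Phi$. Each $x_k$ is a $w$-minimizer, so {\bf(ii)} contradicts uniqueness.

Condition {\bf(ii)} clearly passes to subspaces. By homogeneity, it remains to verify {\bf(ii)} for $\rho$ at $x_0$. Let $x_k=x_0+t_kw_k$ be $w$-minimizers of $\rho$ as in {\bf(ii)}. The numbers $\rho(x_k)$ and $\rho(x_0)=1$ are the minima of a Lipschitz function over two parallel lines at distance $o(t_k)$, so $\rho(x_k)=1+o(t_k)$. Hence $x_k/\rho(x_k)=x_0+t_kw+o(t_k)$. These points are $w$-minimizers of $R$ by \eqref{eq:level}. Therefore $x_0+\R w$ contains a second point with $R=\lambda$, that is, with $\rho=1$.
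\end{proof}

Say that a finite sublinear function $\gamma$ is {\em conical at} $z$ if $\partial\gamma(u)\subset\partial\gamma(z)$ for all $u$ near $z$. In this case $\gamma$ is affine on $[z,u]$ for such $u$, because the endpoints share a subgradient. The following alternative isolates the mechanism behind \cite[Example~3.4]{NPV25}.

\begin{Lemma}[Flat or conical]\label{lem:alt}
Let $\rho$ be a gauge that is automatically calm at $x$, with $\rho(x)>0$, and put $\gamma:=\rho'(x;\cdot)$. For every $z\in\XX$, at least one of the following holds:
\begin{itemize}
\item[{\bf(a)}] $\rho(x+tz)=\rho(x)+t\gamma(z)$ for all sufficiently small $t>0$.
\item[{\bf(b)}] $\gamma$ is conical at $z$.
\end{itemize}
\end{Lemma}

\begin{proof}
For $c\in\R$ we have $\gamma(u+cx)=\gamma(u)+c\rho(x)$ and $x+t(z+cx)=(1+tc)\big(x+\frac{t}{1+tc}z\big)$. So neither statement changes when a multiple of $x$ is added to $z$, and we may assume that $\gamma(z)=0$.

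Suppose that both statements fail. The failure of {\bf(a)} and convexity give $\rho(x+tz)>\rho(x)$ for all $t>0$. By \eqref{eq:face}, the failure of {\bf(b)} gives $u_k\to z$ and $v_k\in\partial\gamma(u_k)\subset\partial\rho(x)$ with $\la v_k,z\ra<0$. In particular, $\rho(x+tz)>\rho(x)$ for $t<0$ as well. Thus $x$ is the only minimizer of $\rho$ on $x+\R z$.

The subgradient inequality yields $\gamma(u_k-z/2)>\gamma(u_k)$. Hence there is $s_k\in(0,1/k)$ with
\begin{equation}\label{eq:desc}
\rho\big(x+s_k(u_k-z/2)\big)>\rho(x+s_ku_k).
\end{equation}
The convex functions $\phi_k(t):=\rho\big(x+s_k(u_k-z)+tz\big)$ converge pointwise to $t\mapsto\rho(x+tz)$. So for large $k$ they have minimizers $t_k$, and $t_k\to0$. Inequality \eqref{eq:desc} says that $\phi_k(s_k/2)>\phi_k(s_k)$, which forces $t_k>s_k/2$. The points
\[
x+t_kz_k\quad\mbox{with}\quad z_k:=z+\frac{s_k}{t_k}(u_k-z)\to z
\]
are $z$-minimizers. This contradicts Proposition~\ref{prop:line}.
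\end{proof}

A first consequence is that the counterexample in \cite{NPV25,NPVV26} owes nothing to the Euclidean norm on its two groups.

\begin{Corollary}[Block norms]
Let $h$ be a norm on $\XX$ and $N\ge2$. The norm $R(x_1,\dots,x_N):=\sum_ih(x_i)$ on $\XX^N$ is automatically calm if and only if $h$ is polyhedral.
\end{Corollary}

\begin{proof}
Polyhedral regularizers are automatically calm by \cite{R81}. If $h$ is not polyhedral, Fact~\ref{fact:Klee} provides $y\ne0$ and $z$ such that $h$ is affine on no segment $[y,y+tz]$ with $t>0$. Consider the point $(0,y,0,\dots,0)$ and the direction $(y,z,0,\dots,0)$. Statement {\bf(a)} of Lemma~\ref{lem:alt} fails because of the second block. Since $\gamma(u)=h(u_1)+h'(y;u_2)+\sum_{i\ge3}h(u_i)$, statement {\bf(b)} fails because of the first block.
\end{proof}

For group sparsity one may escape by making $h$ polyhedral. We now show that there is no such escape when the atoms vary along a curved family. An {\em analytic dictionary} is a set $\cA=a(\Omega)$, where $\Omega\subset\R^q$ is nonempty, open, and connected, and $a:\Omega\to\XX$ is real analytic. By the identity theorem,
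\begin{equation}\label{eq:span}
\spn a(U)=\spn\cA\quad\mbox{for every nonempty open }U\subset\Omega.
\end{equation}

\begin{Proposition}[Disappearance of kinks]\label{prop:kink}
Let $\cA=a(\Omega)$ be an analytic dictionary that spans $\XX$, and let $U_0,V_0\subset\Omega$ be nonempty open sets. Let $\rho$ be a gauge that is positive and automatically calm at every point of $a(U_0)$. Then there is $(\xi,\zeta)\in U_0\times V_0$ such that $\gamma_\xi:=\rho'(a(\xi);\cdot)$ is differentiable at $a(\zeta)$.
\end{Proposition}

\begin{proof}
Assume to the contrary that $\partial\gamma_\xi(a(\zeta))$ is not a singleton for any $(\xi,\zeta)\in U_0\times V_0$.

\smallskip
{\em Step 1: for each $\xi\in U_0$, the set $Z_\xi$ of those $\zeta\in V_0$ for which $\gamma_\xi$ is conical at $a(\zeta)$ is meagre.}
It is the union over $j\in\N$ of the sets
\[
Z_{\xi,j}:=\big\{\zeta\in V_0\,\big|\,\partial\gamma_\xi(u)\subset\partial\gamma_\xi(a(\zeta))\mbox{ whenever }\|u-a(\zeta)\|<1/j\big\}.
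\]
Suppose that $Z_{\xi,j}$ is dense in a nonempty open set $V$. Shrink $V$ so that $a(V)$ has diameter less than $1/j$. By mutual inclusion, $\partial\gamma_\xi(a(\zeta))$ is then the same set $D$ for all $\zeta\in Z_{\xi,j}\cap V$. For $v,v'\in D$, formula \eqref{eq:face} gives $\la v-v',a(\zeta)\ra=0$ on a dense subset of $V$, and so $v=v'$ by \eqref{eq:span}. This contradicts our assumption. Hence each $Z_{\xi,j}$ is nowhere dense.

\smallskip
{\em Step 2: there is a dense $G_\delta$ set $G\subset U_0$ such that, with $\tau_i:=\partial_ia(\xi)$,}
\begin{equation}\label{eq:lineal}
\gamma_\xi(u\pm\tau_i)=\gamma_\xi(u)\pm\gamma_\xi(\tau_i)\quad\mbox{for all }\xi\in G,\ u\in\XX,\ i=1,\dots,q.
\end{equation}
The function $\xi\mapsto\sum_i\big(\gamma_\xi(\tau_i)+\gamma_\xi(-\tau_i)\big)$ is nonnegative and upper semicontinuous, so its zero set $G$ is a $G_\delta$ set. It vanishes wherever the locally Lipschitz function $\rho\circ a$ is differentiable, so $G$ is dense by Rademacher's theorem. For $\xi\in G$, each $\la\cdot,\tau_i\ra$ is constant on $\partial\rho(a(\xi))$, which proves \eqref{eq:lineal}.

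\smallskip
{\em Step 3: flatness on an open set of pairs.}
Let $\xi\in G$ and $\zeta\in V_0\setminus Z_\xi$, and write $x=a(\xi)$ and $z=a(\zeta)$. By \eqref{eq:lineal}, $\gamma_\xi$ is conical at none of the points $z$ and $z\pm\tau_i$. So Lemma~\ref{lem:alt}{\bf(a)} holds in these $2q+1$ directions. Using \eqref{eq:lineal} again, we find $j\in\N$ such that, with $\eta=1/j$,
\begin{align}
\rho(x+\eta z+\eta\tau_i)+\rho(x+\eta z-\eta\tau_i)&=2\rho(x+\eta z)\qquad(i=1,\dots,q),\label{eq:E1}\\
\rho(x)+\rho(x+2\eta z)&=2\rho(x+\eta z).\label{eq:E2}
\end{align}
Let $E_j$ be the set of all $(\xi,\zeta)\in U_0\times V_0$ satisfying \eqref{eq:E1} and \eqref{eq:E2} with $\eta=1/j$. It is relatively closed. By Step~1, the section of $\bigcup_jE_j$ over each $\xi\in G$ is comeagre in $V_0$. The Kuratowski--Ulam theorem \cite[Chapter~15]{O80} says that a meagre set has meagre sections over a comeagre set of points. Hence $\bigcup_jE_j$ is not meagre, and some $E_j$ has an interior point. In particular, there are a nonempty open box $U\subset U_0$, a point $\zeta\in V_0$, and $\eta>0$ such that \eqref{eq:E1} and \eqref{eq:E2} hold with $z=a(\zeta)$ for {\em every} $\xi\in U$.

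\smallskip
{\em Step 4: propagation along the dictionary.}
Fix $\bar\xi\in U$ and take any $v\in\partial\gamma_{\bar\xi}(z)$. Define
\[
f:=\rho-\la v,\cdot\ra\ge0\quad\mbox{and}\quad\phi(\xi):=f\big(a(\xi)+\eta z\big)\quad(\xi\in U).
\]
By \eqref{eq:E2}, $f$ is affine on $[a(\bar\xi),a(\bar\xi)+2\eta z]$. By \eqref{eq:face}, its value and slope at the left endpoint are zero. Thus $\phi(\bar\xi)=0$.

For each $\xi\in U$, \eqref{eq:E1} shows that $t\mapsto f(a(\xi)+\eta z+t\tau_i)$ is affine on $[-\eta,\eta]$. As it is nonnegative, its slope is at most $\phi(\xi)/\eta$ in absolute value. Since $f$ is Lipschitz, this slope is the partial derivative $\partial_i\phi(\xi)$. Therefore
\[
|\partial_i\phi|\le\phi/\eta\quad\mbox{on }U,\qquad i=1,\dots,q.
\]
Gronwall's inequality, applied successively along the coordinate directions, gives $\phi=0$ on $U$. Now \eqref{eq:E2} and $f\ge0$ imply that $f(a(\xi))=0$, that is,
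\[
\la v,a(\xi)\ra=\rho(a(\xi))\quad\mbox{for all }\xi\in U.
\]
By \eqref{eq:span}, these equations determine $v$. So $\partial\gamma_{\bar\xi}(z)$ is a singleton, contrary to our assumption.
\end{proof}

We are ready for the first main result.

\begin{Theorem}[Two atoms cost as much as the whole span]\label{thm:barrier}
Let $\cA$ be an analytic dictionary and $d:=\dim\spn\cA$. Let $R$ be a regularizer that is automatically calm at every point of $\Sigma_1(\cA)$. Then there is a sequence $\{x_k\}\subset\Sigma_2(\cA)$ with the following property. For every $m<d$ and Lebesgue almost every linear operator $\Phi:\XX\to\R^m$, the regularizer $R$ recovers $x_k$ from $\Phi$ for only finitely many $k$.
\end{Theorem}

\begin{proof}
Restrict $R$ and $\Phi$ to $\spn\cA$. This preserves the recovery of points in that subspace, and it preserves automatic calmness by Proposition~\ref{prop:line}. Null sets of restricted operators correspond to null sets of operators. We may therefore assume that $\spn\cA=\XX$.

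If $R\le R(0)$ on $\Sigma_1(\cA)$, the same holds on its convex hull $\XX$. Then $R$ is constant and recovers nothing when $m<d$. Otherwise, after replacing $a$ by $-a$ if necessary, there are $\alpha>0$, $\xi_0\in\Omega$, and $\lambda$ such that $R(0)<\lambda<R(\alpha a(\xi_0))$. Let $\rho$ be the gauge of $\{R\le\lambda\}$. The open set $U_0:=\{\xi\,|\,\rho(a(\xi))>0\}$ contains $\xi_0$, and $\rho$ is automatically calm on $a(U_0)$ by Proposition~\ref{prop:line}.

Proposition~\ref{prop:kink} gives $x,z\in\cA$ such that $\rho(x)>0$ and $\gamma:=\rho'(x;\cdot)$ has exactly one subgradient $\bar v$ at $z$. We have $\bar v\ne0$, since $\la\bar v,x\ra=\rho(x)$. For a sequence of sufficiently small numbers $t_k\dn0$, define
\begin{equation}\label{eq:xk}
x_k:=\frac{x+t_kz}{\rho(x+t_kz)}\in\Sigma_2(\cA).
\end{equation}
Suppose that $R$ recovers $x_k$ from $\Phi$ for infinitely many $k$. By \eqref{eq:level}, these points are also solutions for $\rho$, so there are $v_k\in\partial\rho(x+t_kz)\cap\Img\Phi^*$. They are bounded and satisfy
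\[
\la v_k,z\ra\ge\frac{\rho(x+t_kz)-\rho(x)}{t_k}\ge\gamma(z).
\]
Any cluster point lies in $\partial\rho(x)$, and hence in $\partial\gamma(z)=\{\bar v\}$ by \eqref{eq:face}. Thus $\bar v\in\Img\Phi^*$. However, when $m<d$, the fixed nonzero vector $\bar v$ and the $m$ rows of $\Phi$ are linearly independent for almost every $\Phi$.
\end{proof}

\begin{Example}
For $a(u,w)=uw^T$, the set $\Sigma_2(\cA)$ consists of the $n_1\times n_2$ matrices of rank at most two, and $d=n_1n_2$. Suppose that a convex function recovers all these matrices from a set of operators of positive measure with $n_1n_2-1$ rows. By Theorem~\ref{thm:barrier}, there is then an operator from which it recovers some matrix of rank at most one exactly but not at a linear rate. The theorem applies equally to tensors of rank two, with $d=n_1\cdots n_l$. It also applies to two off-grid spikes, where $a(\xi)=(\cos j\xi,\sin j\xi)_{j=1}^n$ and $d=2n$.
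\end{Example}

\begin{Remark}
The bound is exact. With $m=d$, the $\ell_1$ distance to $\spn\cA$ is a polyhedral regularizer that recovers the whole span from almost every operator. Note also that if $R$ is coercive, then $\rho$ is positive away from the origin. The parameters of $x$ and $z$ in \eqref{eq:xk} can then be taken in any two prescribed open sets, with positive coefficients. So separation, incoherence, and positivity do not remove the obstruction.
\end{Remark}

The next corollary shows that, as far as the number of measurements is concerned, polyhedral regularizers are essentially the best automatically calm ones.

\begin{Corollary}[Semialgebraic dictionaries]\label{cor:semi}
Let $\cA\subset\R^n$ be a semialgebraic set containing a nonzero vector, and let $s\ge2$. Let $\ell$ be the least integer such that finitely many subspaces of dimension at most $\ell$ cover $\cA$. Let $m^*$ be the least $m$ for which some automatically calm regularizer recovers all of $\Sigma_s(\cA)$ from each operator in a non-null subset of $\R^{m\times n}$. Then
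\[
\ell\le m^*\le2s\ell,
\]
and the upper bound is achieved with a polyhedral regularizer.
\end{Corollary}

\begin{proof}
The set $\cA$ is a finite union of points and analytic images of open cubes \cite[Proposition~2.9.10]{BCR98}. One of these analytic dictionaries spans a subspace of dimension at least $\ell$. Theorem~\ref{thm:barrier} gives $m^*\ge\ell$.

For the upper bound, cover $\Sigma_s(\cA)$ by a finite union $W=\bigcup_iW_i$ of subspaces of dimension at most $s\ell$. Choose $\Phi$ with $2s\ell$ rows that is injective on every $W_i+W_{i'}$. There is $L>0$ with $\|x-x'\|_\infty\le L\|\Phi(x-x')\|_1$ for all $x,x'\in W$. For $j=1,\dots,n$, put
\[
e_j(b):=\min_i\,\min_{x\in W_i}\big\{x_j+L\|b-\Phi x\|_1\big\}.
\]
Then $e_j(\Phi x)=x_j$ on $W$. Each inner minimum is a finite polyhedral convex function of $b$. The identity $\min_if_i=\sum_if_i-\max_i\sum_{i'\ne i}f_{i'}$ lets us write $e_j=g_j-h_j$ with $g_j,h_j$ finite, polyhedral, and convex. The function
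\[
R(x):=\sum_j\max\big\{x_j+2h_j(\Phi x),\,2g_j(\Phi x)-x_j\big\}=\sum_j\Big(|x_j-e_j(\Phi x)|+(g_j+h_j)(\Phi x)\Big)
\]
is polyhedral and convex, and $R(x+w)=R(x)+\|w\|_1$ for $x\in W$ and $w\in\Ker\Phi$. If $w\in\Ker\Phi'$, its distance to $\Ker\Phi$ is at most a constant times $\|\Phi-\Phi'\|\|w\|$. Since $R$ is Lipschitz, we obtain $R(x+w)\ge R(x)+\frac12\|w\|_1$ for all $x\in W$, $w\in\Ker\Phi'$, and $\Phi'$ near $\Phi$.
\end{proof}

\section{Almost linear rates for all measurement operators}\label{sec:repair}

In this section we show that the obstruction disappears under any relaxation of the linear rate. A {\em relaxed rate} is a function $\omega:\R_+\to\R_+$ with $\omega(0)=0$ and $\omega(\delta)/\delta\to\infty$ as $\delta\dn0$. Our perturbations are built from the following functions.

\begin{Definition}[Profile]
A {\em profile} is a $C^1$ function $\theta:\R_+\to\R_+$ with $\theta(0)=\theta'(0)=0$ that is $C^\infty$ on $(0,\infty)$ and satisfies $\inf_{(0,T]}\theta''>0$ for every $T>0$.
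\end{Definition}

The powers $t^p$ with $1<p\le2$ are profiles. The inverse of a profile is concave, so $\theta^{-1}(C\delta)\le C\theta^{-1}(\delta)$ for $C\ge1$. Moreover, $\delta\le\theta^{-1}(\delta)$ for small $\delta$.

\begin{Lemma}\label{lem:profile}
For every relaxed rate $\omega$, there is a profile with $\theta'\le1$ and $\theta^{-1}(\delta)=o(\omega(\delta))$ as $\delta\dn0$.
\end{Lemma}

\begin{proof}
Choose a strictly decreasing sequence $t_j\dn0$ with $\omega(\delta)\ge4^j\delta$ on $(0,t_j]$. Define $\theta$ by $\theta(0)=0$ and
\[
\theta'(t):=\sum_{j\ge1}2^{-j}\frac{t}{t+t_j}.
\]
The series converges uniformly, and its derivatives converge locally uniformly on $(0,\infty)$. Also $\theta''(t)\ge\frac12t_1(t+t_1)^{-2}$. So $\theta$ is a profile with $\theta'\le1$. If $t_{j+1}<\delta\le t_j$, then $\theta'(\delta)\ge2^{-j-2}$. For $t=\theta^{-1}(\delta)$, convexity gives $\delta\ge\theta'(\delta)(t-\delta)$. Hence $t\le(1+2^{j+2})\delta\le(1+2^{j+2})4^{-j}\omega(\delta)$.
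\end{proof}

Fast growth away from a manifold keeps perturbed solutions close to it. The next result shows that the error along the manifold is then equally small. This holds although the growth in those directions is only quadratic, and $\Ker\Phi$ may contain tangent vectors.

\begin{Proposition}[The normal error controls the full error]\label{prop:key}
Let $R$ be a regularizer, $\theta$ a profile, and $\cM$ a $C^3$ manifold through $x_0$. Suppose that there are $c,C>0$ and a $C^2$ function $\widehat R$ near $x_0$ such that the following hold as $x\to x_0$, with $y:=\pi(x)$:
\begin{itemize}
\item[{\bf(A1)}] $R(y)=\widehat R(y)+o(\|y-x_0\|^2)$.
\item[{\bf(A2)}] $\sup_{v\in\partial R(x)}\|P_y(v-\nabla\widehat R(y))\|\le C\|x-y\|+o(\|x-x_0\|)$.
\item[{\bf(A3)}] $R(x)-R(x_0)-R'(x_0;x-x_0)\ge c\|x-x_0\|^2+c\,\theta(c\|x-y\|)$.
\end{itemize}
Then for every $\Phi$ such that $x_0\in S(b_0)$, where $b_0=\Phi x_0$, there is $\kappa>0$ with
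\begin{equation}\label{eq:rate}
S(b)\subset x_0+\kappa\,\theta^{-1}(\|b-b_0\|)\,\B\quad\mbox{for all $b$ near $b_0$}.
\end{equation}
\end{Proposition}

\begin{proof}
Otherwise, there are $b_k\to b_0$ and $x_k\in S(b_k)$ such that
\[
t_k:=\|x_k-x_0\|>k\,\theta^{-1}(\delta_k),\quad\mbox{where }\delta_k:=\|b_k-b_0\|.
\]
In particular, $\delta_k=o(t_k)$. Fix $v_0\in\partial R(x_0)\cap\Img\Phi^*$. Problem $P(b_k)$ has a feasible point within distance $\mathcal O(\delta_k)$ of $x_0$, and $\la v_0,x_k-x_0\ra=\mathcal O(\delta_k)$. Hence
\[
R(x_k)-R(x_0)-\la v_0,x_k-x_0\ra=\mathcal O(\delta_k).
\]
The left side is a convex function of $x_k$ that vanishes at $x_0$ and, by {\bf(A3)}, grows quadratically near $x_0$. So $x_k\to x_0$. With $y_k:=\pi(x_k)$, the last term in {\bf(A3)} now gives
\begin{equation}\label{eq:normal}
\|x_k-y_k\|=\mathcal O\big(\theta^{-1}(\delta_k)\big)=o(t_k).
\end{equation}

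Choose $v_k\in\partial R(x_k)\cap\Img\Phi^*$. Along a subsequence, $v_k\to\bar v\in\partial R(x_0)\cap\Img\Phi^*$, and $(x_k-x_0)/t_k$ converges to a unit vector $w\in\Ker\Phi$. Let $\Gamma$ be a regular $C^2$ local parameterization of $\cM$ with $\Gamma(0)=x_0$, and write $y_k=\Gamma(s_k)$. By \eqref{eq:normal}, $(y_k-x_0)/t_k\to w$. Thus $s_k/t_k\to s$, where $D\Gamma(0)s=w$, and $s\ne0$.

Consider the $C^2$ function $h:=\widehat R\circ\Gamma-\la\bar v,\Gamma\ra$. By {\bf(A1)} and {\bf(A3)}, it grows quadratically at $0$. So $\nabla h(0)=0$ and $\nabla^2h(0)$ is positive definite, which implies that
\begin{equation}\label{eq:pos}
t_k^{-1}\la\nabla h(s_k),s\ra\to\la\nabla^2h(0)s,s\ra>0.
\end{equation}
On the other hand, $D\Gamma(s_k)s$ is tangent to $\cM$ at $y_k$, and $\la v_k-\bar v,w\ra=0$. From {\bf(A2)} and \eqref{eq:normal} we obtain
\begin{align*}
\la\nabla h(s_k),s\ra&=\la\nabla\widehat R(y_k)-\bar v,D\Gamma(s_k)s\ra
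=\la v_k-\bar v,D\Gamma(s_k)s\ra+o(t_k)\\
&=\big\la v_k-\bar v,\big(D\Gamma(s_k)-D\Gamma(0)\big)s\big\ra+o(t_k)=o(t_k).
\end{align*}
The last equality holds because $v_k-\bar v\to0$ and $D\Gamma(s_k)-D\Gamma(0)=\mathcal O(t_k)$. This contradicts \eqref{eq:pos}.
\end{proof}

We first apply this result to explicit regularizers in the composite form considered in \cite{NPVV26}.

\begin{Theorem}[Explicit regularizers with almost linear rates]\label{thm:spec}
Let $K:\XX\to\R^{n_1\times n_2}$ be linear, let $\theta$ be a profile, and let $\ve>0$. Define
\begin{equation}\label{eq:Rtheta}
R(x):=\|Kx\|_*+\ve\sum_i\theta\big(\sigma_i(Kx)\big).
\end{equation}
Then for every $\Phi$ with $\Ker\Phi\cap\Ker K=\{0\}$, every $b_0$, and every $x_0\in S(b_0)$, estimate \eqref{eq:rate} holds with some $\kappa>0$.
\end{Theorem}

The condition on the kernels is necessary for any solution to be unique. It holds trivially when $K$ is injective.

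\begin{proof}
Suppose first that $K$ is the identity. Let $X_0$ have rank $r$, let $\cM$ be the manifold of matrices of rank $r$, and put $\phi(t):=t+\ve\theta(t)$. Near $X_0$, the functions
\[
\widehat R(X):=\sum_{i\le r}\phi(\sigma_i(X))\quad\mbox{and}\quad\widehat\Psi(X):=\sum_{i\le r}\theta(\sigma_i(X))
\]
have the form $\tr g(X^TX)$ with $g$ smooth and vanishing near $0$. They are $C^2$ by Fact~\ref{fact:spec}, and {\bf(A1)} holds because $R=\widehat R$ on $\cM$.

Let $X$ be near $X_0$ and $V\in\partial R(X)$, and use the decomposition in Fact~\ref{fact:spec}. Then $Y=\pi(X)=\sum_{i\le r}\sigma_iu_iw_i^T$ and $\nabla\widehat R(Y)=\sum_{i\le r}\phi'(\sigma_i)u_iw_i^T$. Hence $V-\nabla\widehat R(Y)=\sum_{i>r}v_iu_iw_i^T$ is normal to $\cM$ at $Y$, and the left side of {\bf(A2)} is zero.

To verify {\bf(A3)}, let $\Psi(X):=\sum_i\theta(\sigma_i(X))$, which is convex and differentiable. The left side of {\bf(A3)} is at least $\ve D(X)$, where
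\[
D(X):=\Psi(X)-\Psi(X_0)-\la\nabla\Psi(X_0),X-X_0\ra.
\]
Fix $T>\sigma_1(X_0)$. For small $c_1>0$, the function $\theta(t)-c_1t^2$ is convex and nonnegative on $[0,T]$. Extending it by its tangent line and applying Fact~\ref{fact:spec}, we see that $\Psi-c_1\|\cdot\|^2$ is convex near $X_0$. Thus $D(X)\ge c_1\|X-X_0\|^2$ there. Next, $\Psi-\widehat\Psi\ge\theta\circ\sigma_{r+1}\ge0$ vanishes at $X_0$, and so does its gradient. Since $\widehat\Psi$ is $C^2$, it follows that
\[
D(X)\ge\theta(\sigma_{r+1}(X))-C_1\|X-X_0\|^2
\]
near $X_0$, for some $C_1>0$. The two bounds give $\|X-X_0\|^2+\theta(\sigma_{r+1}(X))=\mathcal O(D(X))$. As $\|X-Y\|\le\sqrt{n_1}\,\sigma_{r+1}(X)$, this proves {\bf(A3)}, and Proposition~\ref{prop:key} applies.

For general $K$, write $R=f\circ K$, where $f$ is the function just treated. Let $\Phi'$ be the orthogonal projection onto $(K\Ker\Phi)^\perp$. If $x\in S(b)$, then $Kx$ minimizes $f$ on $Kx+\Ker\Phi'$. Since $\Phi'K$ vanishes on $\Ker\Phi$, we have $\|\Phi'K(x-x_0)\|=\mathcal O(\|b-b_0\|)$. The first case gives $\|K(x-x_0)\|=\mathcal O(\theta^{-1}(\|b-b_0\|))$. This proves \eqref{eq:rate}, because $\|K\cdot\|+\|\Phi\cdot\|$ is a norm on $\XX$.
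\end{proof}

\begin{Example}[Group sparsity and isotropic total variation]
Given linear operators $K_1,\dots,K_N$ on $\XX$, let $Kx$ be the block diagonal matrix whose blocks are the column vectors $K_gx$. Its singular values are the numbers $\|K_gx\|$. For $1<p\le2$, Theorem~\ref{thm:spec} shows that
\[
R(x)=\sum_g\big(\|K_gx\|+\ve\|K_gx\|^p\big)
\]
has error $\mathcal O(\delta^{1/p})$ at every signal it recovers, from every operator. For $p<3/2$, this unconditional rate is already better than the rate $\delta^{2/3}$ of the $\ell_1/\ell_2$ norm in \cite[Remark~3.16]{NPVV26}.
\end{Example}

The second main result shows that this improvement requires no spectral structure.

\begin{Theorem}[Every relaxed rate is attainable]\label{thm:repair}
Let $R$ be a definable regularizer, $\omega$ a relaxed rate, and $\ve>0$. There is a nonnegative, coercive, convex, $\ve$-Lipschitz $C^1$ function $\Psi$ with the following properties. For every linear operator $\Phi$, the solution mapping $\widetilde S$ associated with $R+\Psi$ satisfies:
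\begin{itemize}
\item[{\bf(i)}] If $x_0\in\widetilde S(b_0)$, then $\widetilde S(b)\subset x_0+\omega(\|b-b_0\|)\B$ for all $b$ near $b_0$.
\item[{\bf(ii)}] If $x_0$ is a sharp solution for $R$ with constant $\alpha>\ve$, then $\widetilde S(\Phi x_0)=\{x_0\}$.
\end{itemize}
\end{Theorem}

\begin{proof}
Take $\theta$ from Lemma~\ref{lem:profile} and a partition $\cM_1,\dots,\cM_J$ from Fact~\ref{fact:strat}. The function $Q(x):=\sqrt{1+\|x\|^2}$ is $1$-Lipschitz and satisfies $\nabla^2Q\succeq Q^{-3}I$.

\smallskip
{\em Step 1: construction.}
Fix $i$, and let $N_i\supset\cM_i$ be an open set on which the projection $\pi_i$ onto $\cM_i$ is $C^2$. Choose countably many smooth functions $\beta_{il}\ge0$ with compact supports in $N_i$, such that the sets $\{\beta_{il}>0\}$ cover $N_i$. Define
\[
\beta_i:=\sum_lc_{il}\beta_{il}\quad\mbox{and}\quad g_i(x):=\sum_lc_{il}\beta_{il}(x)\big(x-\pi_i(x)\big),
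\]
where every summand is extended by zero outside $N_i$. Take the constants $c_{il}>0$ so small that both series converge uniformly together with their first two derivatives, and that
\begin{equation}\label{eq:small}
\|Dg_i\|\le\frac1J\quad\mbox{and}\quad\|D^2g_i\|\le\frac{Q^{-3}}{2J}\quad\mbox{on }\XX.
\end{equation}
Then $g_i$ is $C^2$. On $N_i$ it vanishes exactly on $\cM_i$. Outside $N_i$ it vanishes together with its first two derivatives. Set
\begin{equation}\label{eq:Psi}
\psi_i:=\theta(\|g_i\|)\quad\mbox{and}\quad\Psi:=\frac\ve2\Big(Q+\sum_{i=1}^J\psi_i\Big)=\frac\ve4Q+\frac\ve2\sum_{i=1}^J\Big(\frac{Q}{2J}+\psi_i\Big).
\end{equation}
The function $H:=\theta(\|\cdot\|)$ is convex, $C^1$, and $1$-Lipschitz. So $\Psi$ is nonnegative, coercive, $C^1$, and $\ve$-Lipschitz. Furthermore,
\[
\frac Q{2J}+\psi_i=\sup_{\|u\|\le1}\Big\{\frac Q{2J}+\la u,g_i\ra-H^*(u)\Big\}
\]
is a supremum of convex functions by \eqref{eq:small}. Hence $\Psi$ is convex. Assertion {\bf(ii)} follows from the Lipschitz bound.

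\smallskip
{\em Step 2: conditions {\bf(A1)} and {\bf(A2)} for $R+\Psi$.}
Let $x_0\in\cM_i$ and take $\cM=\cM_i$. The two conditions are additive, so it suffices to give a $C^2$ representative for each summand.
\begin{itemize}
\item For $R$, take $R\circ\pi_i$ and use Fact~\ref{fact:strat}.
\item The function $Q$ is $C^2$ near $x_0$. So is $\psi_j$ when $j\ne i$ and $x_0\in N_j$, because then $g_j(x_0)\ne0$. These functions represent themselves.
\item If $x_0\notin N_j$, then $0\le\psi_j(x)\le\|g_j(x)\|=o(\|x-x_0\|^2)$ and $\|\nabla\psi_j(x)\|\le\|Dg_j(x)\|=o(\|x-x_0\|)$. The zero function represents $\psi_j$.
\item The function $\psi_i$ and its gradient vanish on $\cM_i$. For $x\notin\cM_i$ near $x_0$ and $y=\pi_i(x)$,
\[
\nabla\psi_i(x)=\theta'\big(\beta_i(x)\|x-y\|\big)\Big(\|x-y\|\nabla\beta_i(x)+\beta_i(x)\frac{x-y}{\|x-y\|}\Big).
\]
Since $P_y(x-y)=0$, we get $\|P_y\nabla\psi_i(x)\|=\mathcal O(\|x-y\|)$. The zero function represents $\psi_i$ too.
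\end{itemize}

\smallskip
{\em Step 3: condition {\bf(A3)} for $R+\Psi$.}
The left side of {\bf(A3)} is additive, and it is nonnegative for $R$ and for each convex summand on the right of \eqref{eq:Psi}. The summand $\frac\ve4Q$ contributes at least a positive multiple of $\|x-x_0\|^2$ near $x_0$. Since $\psi_i(x_0)=0$ and $\nabla\psi_i(x_0)=0$, the summand with index $i$ contributes at least
\[
\frac\ve2\psi_i(x)\ge\frac\ve2\,\theta\Big(\frac{\beta_i(x_0)}{2}\|x-\pi_i(x)\|\Big),
\]
where $\beta_i(x_0)>0$. This proves {\bf(A3)}.

Proposition~\ref{prop:key} now gives \eqref{eq:rate} for $\widetilde S$. Assertion {\bf(i)} follows because $\theta^{-1}=o(\omega)$.
\end{proof}

\begin{Remark}[Tikhonov regularization]
These rates carry over to stable recovery in the sense of \cite{NPV25}. Let $f$ be one of the regularizers just constructed, with $\Phi^*u_0\in\partial f(x_0)$. Let $x$ minimize $\frac12\|\Phi\cdot-b\|^2+\mu f$, where $\|b-b_0\|\le\delta$. Then $x$ solves \eqref{p:P} for $f$ with data $\Phi x$. Monotonicity of $\partial f$ gives $\la b-\Phi x-\mu u_0,\Phi x-b_0\ra\ge0$, and so
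\[
\|\Phi x-b_0\|\le\delta+\mu\|u_0\|.
\]
When $\mu=\mathcal O(\delta)$, estimate \eqref{eq:rate} therefore yields $\|x-x_0\|=\mathcal O(\theta^{-1}(\delta))$.
\end{Remark}

\section{Automatic calmness on smooth models and low-rank recovery}\label{sec:smooth}

The signals \eqref{eq:xk} have one coefficient tending to zero, so they approach the singular part of the model. We now show that curvature of the model alone is no obstacle. The following lemma is a form of the classical upper Lipschitz estimate of nonlinear programming \cite{R82}; we include its short proof.

\begin{Lemma}[Finite maxima]\label{lem:max}
A maximum $F$ of finitely many strongly convex functions with Lipschitz gradients is automatically calm.
\end{Lemma}

\begin{proof}
Let $x_0\in S(b_0)$, let $x\in S(b)$ be near $x_0$, and take $v\in\partial F(x)\cap\Img\Phi^*$. Every function active at $x$ is active at $x_0$. Hence $v$ lies within distance $\mathcal O(\|x-x_0\|)$ of the polytope $\partial F(x_0)$. By Hoffman's error bound \cite{H52}, there is $v_0\in\partial F(x_0)\cap\Img\Phi^*$ with $\|v-v_0\|=\mathcal O(\|x-x_0\|)$. Strong monotonicity and the inclusion $v-v_0\in\Img\Phi^*$ give constants $c,C>0$ such that
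\[
c\|x-x_0\|^2\le\la v-v_0,x-x_0\ra\le C\|v-v_0\|\,\|b-b_0\|.
\]
This proves \eqref{eq:IC}.
\end{proof}

\begin{Theorem}[The linear rate on smooth models]\label{thm:smooth}
Let $R$ be any regularizer, $\cC$ a compact subset of a $C^\infty$ manifold $\cM$, and $\ve>0$. There is a maximum $F$ of finitely many strongly convex functions with Lipschitz gradients such that $|F-R|\le\ve$ on $\cC$ and
\begin{equation}\label{eq:dom}
F'(x;w)\ge\inf\big\{R'(y;w)\,\big|\,y\in\cM,\ \|y-x\|\le\ve\big\}-\ve\|w\|\quad\mbox{for all }x\in\cC,\ w\in\XX.
\end{equation}
In particular, $F$ is automatically calm. It recovers all of $\cC$ from every operator for which all points of $\cM$ are sharp solutions for $R$ with a common constant $\alpha>\ve$.
\end{Theorem}

\begin{proof}
We average finitely many subgradient fields along $\cM$ and then interpolate them. Let $\Pi:\XX\to\XX$ be a compactly supported $C^\infty$ map that agrees with $\pi$ on a neighborhood of $\cC$. Let $\eta>0$ be small. All implied constants below are independent of $\eta$.

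For $\|u\|\le\eta$, define
\[
\varphi_u(x):=x+\Pi(x+u)-\Pi(x).
\]
The map $\varphi_u-\mathrm{id}$ and its first two derivatives are $\mathcal O(\eta)$, uniformly on $\XX$. For $x\in\cC$, we have $\varphi_u(x)=\Pi(x+u)\in\cM$.

Let $w_1,\dots,w_J$ be an $\eta$-net of the unit sphere. By measurable selection \cite[Corollary~14.6 and Theorem~14.37]{RW98}, there are measurable maps $s_j$ with
\[
s_j(z)\in\partial R(\Pi(z))\quad\mbox{and}\quad\la s_j(z),w_j\ra=R'(\Pi(z);w_j)\quad\mbox{for all }z\in\XX.
\]
They are bounded independently of $j$ and $\eta$, since $\Pi$ has compact range. Let $\chi$ be a smooth probability density supported in $\eta\B$, and set
\[
\phi(x):=\int R(\varphi_u(x))\,\chi(u)\,du,\qquad G_j(x):=\int D\varphi_u(x)^*s_j(x+u)\,\chi(u)\,du.
\]
The substitution $z=x+u$ gives $G_j(x)=\int\big(I+D\Pi(z)-D\Pi(x)\big)^*s_j(z)\,\chi(z-x)\,dz$. So $G_j$ is smooth, and in particular Lipschitz on $\cC$.

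For $x,x'\in\cC$, apply the subgradient inequality for $s_j(x+u)\in\partial R(\varphi_u(x))$ at the point $\varphi_u(x')$. Expanding $\varphi_u$ at $x$ and integrating in $u$, we obtain
\[
\phi(x')\ge\phi(x)+\la G_j(x),x'-x\ra-C_0\eta\|x'-x\|^2
\]
with $C_0>0$ independent of $\eta$. The values $\phi(x)+2C_0\eta\|x\|^2$ and the vectors $G_j(x)+4C_0\eta x$ satisfy the same inequality with $+C_0\eta\|x'-x\|^2$ as the last term. Since these vectors are Lipschitz in $x$, Fact~\ref{fact:interp} gives a convex function $f_j$ with Lipschitz gradient that has these values and gradients on $\cC$.

Put $F:=\max_jf_j+\eta\|\cdot\|^2$. On $\cC$ all the $f_j$ coincide, and $F=R+\mathcal O(\eta)$. Given a unit vector $w$, choose $j$ with $\|w-w_j\|\le\eta$. For $x\in\cC$,
\begin{align*}
F'(x;w)&\ge\la G_j(x),w\ra-\mathcal O(\eta)\ge\int\la s_j(x+u),w_j\ra\,\chi(u)\,du-\mathcal O(\eta)\\
&\ge\int R'(\varphi_u(x);w)\,\chi(u)\,du-\mathcal O(\eta).
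\end{align*}
The points $\varphi_u(x)$ lie in $\cM$ within distance $\mathcal O(\eta)$ of $x$. This proves \eqref{eq:dom} for small $\eta$. The last assertions follow from Lemma~\ref{lem:max} and from $F'(x;w)\ge(\alpha-\ve)\|w\|$ for $w\in\Ker\Phi$.
\end{proof}

We finish by applying the three theorems to matrices. For $1\le\nu\le\infty$, let $\mathcal L_{r,\nu}$ be the set of $n_1\times n_2$ matrices of rank at most $r$ in which the ratio of any two nonzero singular values is at most $\nu$. Note that $\mathcal L_{1,\nu}$ contains all matrices of rank one. Recall the {\em stable rank null space property}
\begin{equation}\label{eq:NSP}
\sum_{i\le r}\sigma_i(W)\le\frac12\sum_{i>r}\sigma_i(W)\quad\mbox{for all }W\in\Ker\Phi.
\end{equation}
An operator with $m\ge Cr(n_1+n_2)$ independent standard Gaussian rows satisfies \eqref{eq:NSP} with probability at least $1-e^{-cm}$, where $c,C>0$ are absolute constants \cite{KKRT16}.

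\begin{Corollary}[The cost of automatic stability in low-rank recovery]\label{cor:lowrank}
On $\R^{n_1\times n_2}$, the following hold.
\begin{itemize}
\item[{\bf(i)}] For every $\nu<\infty$, there is a strictly convex, automatically calm norm that recovers all of $\mathcal L_{r,\nu}$ from every operator satisfying \eqref{eq:NSP}.
\item[{\bf(ii)}] Let $r\ge2$ and $m<n_1n_2$. Any given automatically calm regularizer fails to recover all of $\mathcal L_{r,\infty}$ from $m$ Gaussian measurements, with probability one.
\item[{\bf(iii)}] For every relaxed rate $\omega$, there is an orthogonally invariant regularizer that recovers all of $\mathcal L_{r,\infty}$ from every operator satisfying \eqref{eq:NSP}, and whose error is $o(\omega(\delta))$ for every operator and at every solution.
\end{itemize}
\end{Corollary}

\begin{proof}
Assertion {\bf(ii)} follows from Theorem~\ref{thm:barrier}. If $Y$ has rank at most $r$ and $W\in\Ker\Phi$, then \eqref{eq:Mirsky} and \eqref{eq:NSP} give
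\begin{equation}\label{eq:margin}
\|Y+W\|_*\ge\|Y\|_*-\sum_{i\le r}\sigma_i(W)+\sum_{i>r}\sigma_i(W)\ge\|Y\|_*+\frac13\|W\|_*.
\end{equation}
For {\bf(iii)}, use \eqref{eq:Rtheta} with $K$ the identity, $\ve=1/4$, and $\theta$ from Lemma~\ref{lem:profile}. By \eqref{eq:Mirsky}, the added term is $\frac14$-Lipschitz for the nuclear norm. So recovery follows from \eqref{eq:margin}, and the rate follows from Theorem~\ref{thm:spec}.

To prove {\bf(i)}, let $\cM$ be the set of nonzero matrices in which all ratios of nonzero singular values are less than $2\nu$. The rank is locally constant on $\cM$, so $\cM$ is a $C^\infty$ manifold. Let $\cC$ be the compact subset on which these ratios are at most $\nu$ and $1\le\|X\|_*\le3$. Choose $\ve<1/3$ so small that every $Y\in\cM$ within distance $\ve$ of some $X\in\cC$ has the same rank as $X$. Let $F$ be given by Theorem~\ref{thm:smooth} for the nuclear norm, and put $F_0(X):=\frac12\big(F(X)+F(-X)\big)$.

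The function $F_0$ is even and is again a finite maximum as in Lemma~\ref{lem:max}. It differs from the nuclear norm by at most $\ve$ on $\cC$. By \eqref{eq:dom} and \eqref{eq:margin}, it recovers every $X\in\cC$ of rank at most $r$ under \eqref{eq:NSP}. Since $F_0(0)=\min F_0<2$, the gauge $\rho$ of $\{F_0\le2\}$ is a strictly convex norm. Every nonzero element of $\mathcal L_{r,\nu}$ has a positive multiple in $\cC\cap\{F_0=2\}$. Hence $\rho$ recovers it, by \eqref{eq:level} and homogeneity. Being a norm, $\rho$ also recovers zero.

By Proposition~\ref{prop:line}, $\rho$ is automatically calm away from the origin. At the origin this is true of every norm, since the optimal value of $P(b)$ is $\mathcal O(\|b\|)$ for $b\in\Img\Phi$.
\end{proof}

\section{Conclusion}

The equivalence of solution uniqueness and isolated calmness does extend to regularizers for curved models, as long as the signals stay in a compact part of a smooth manifold. It fails for every convex regularizer that recovers two atoms of arbitrary relative size from generic measurements fewer in number than the dimension of the span of the dictionary. The loss can nevertheless be made arbitrarily small, because every rate slower than linear is attained for all operators by a small perturbation of any definable regularizer.

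As in the definition of isolated calmness, our constants and neighborhoods depend on the operator and the signal. The regularizers of Theorem~\ref{thm:spec} are explicit, whereas those of Theorems~\ref{thm:repair} and \ref{thm:smooth} come with no bound on the cost of evaluating them. We do not know whether the norm in Corollary~\ref{cor:lowrank}{\bf(i)} can be made efficiently computable, or whether definability can be dropped from Theorem~\ref{thm:repair}.

\begin{thebibliography}{99}
\small

\bibitem{ALM18} D.~Azagra, E.~Le Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. {\em J. Funct. Anal.}, 274:3003--3032, 2018.

\bibitem{BHS24} P.~Bianchi, W.~Hachem, and S.~Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. {\em Math. Oper. Res.}, 49:1761--1790, 2024.

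\bibitem{BCR98} J.~Bochnak, M.~Coste, and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.

\bibitem{CRPW12} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky. The convex geometry of linear inverse problems. {\em Found. Comput. Math.}, 12:805--849, 2012.

\bibitem{DDJ21} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

\bibitem{DR14} A.~L. Dontchev and R.~T. Rockafellar. {\em Implicit Functions and Solution Mappings}. Springer, second edition, 2014.

\bibitem{FNT23} J.~Fadili, T.~T.~A. Nghia, and T.~T.~T. Tran. Sharp, strong and unique minimizers for low complexity robust recovery. {\em Inf. Inference}, 12:1461--1513, 2023.

\bibitem{GHS08} M.~Grasmair, M.~Haltmeier, and O.~Scherzer. Sparse regularization with $\ell^q$ penalty term. {\em Inverse Problems}, 24:055020, 2008.

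\bibitem{GSH11} M.~Grasmair, O.~Scherzer, and M.~Haltmeier. Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization. {\em Comm. Pure Appl. Math.}, 64:161--182, 2011.

\bibitem{H52} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. {\em J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{KKRT16} M.~Kabanava, R.~Kueng, H.~Rauhut, and U.~Terstiege. Stable low-rank matrix recovery via null space properties. {\em Inf. Inference}, 5:405--441, 2016.

\bibitem{K59} V.~Klee. Some characterizations of convex polyhedra. {\em Acta Math.}, 102:79--107, 1959.

\bibitem{LY13} M.-J. Lai and W.~Yin. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. {\em SIAM J. Imaging Sci.}, 6:1059--1091, 2013.

\bibitem{L95} A.~S. Lewis. The convex analysis of unitarily invariant matrix functions. {\em J. Convex Anal.}, 2:173--183, 1995.

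\bibitem{L02} A.~S. Lewis. Active sets, nonsmoothness, and sensitivity. {\em SIAM J. Optim.}, 13:702--725, 2002.

\bibitem{LM08} A.~S. Lewis and J.~Malick. Alternating projections on manifolds. {\em Math. Oper. Res.}, 33:216--234, 2008.

\bibitem{LS01} A.~S. Lewis and H.~S. Sendov. Twice differentiable spectral functions. {\em SIAM J. Matrix Anal. Appl.}, 23:368--386, 2001.

\bibitem{M60} L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. {\em Quart. J. Math.}, 11:50--59, 1960.

\bibitem{NP26} T.~T.~A. Nghia and H.~N. Pham. Isolated calmness in regularized convex optimization. arXiv:2601.18038, 2026.

\bibitem{NPV25} T.~T.~A. Nghia, H.~N. Pham, and N.~V. Vo. Stable recovery of regularized linear inverse problems. arXiv:2412.11313.

\bibitem{NPVV26} T.~T.~A. Nghia, H.~N. Pham, N.~V. Vo, and K.~V.~H. Vu. Isolated calmness of regularized linear inverse problems. arXiv:2609.06238, 2026.

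\bibitem{O80} J.~C. Oxtoby. {\em Measure and Category}. Springer, second edition, 1980.

\bibitem{RFP10} B.~Recht, M.~Fazel, and P.~A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. {\em SIAM Rev.}, 52:471--501, 2010.

\bibitem{R81} S.~M. Robinson. Some continuity properties of polyhedral multifunctions. {\em Math. Programming Stud.}, 14:206--214, 1981.

\bibitem{R82} S.~M. Robinson. Generalized equations and their solutions, part II: Applications to nonlinear programming. {\em Math. Programming Stud.}, 19:200--221, 1982.

\bibitem{R70} R.~T. Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.

\bibitem{RW98} R.~T. Rockafellar and R.~J.-B. Wets. {\em Variational Analysis}. Springer, 1998.

\bibitem{TGV24} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter. A theory of optimal convex regularization for low-dimensional recovery. {\em Inf. Inference}, 13, 2024.

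\bibitem{V76} J.-L. Verdier. Stratifications de Whitney et th\'eor\`eme de Bertini--Sard. {\em Invent. Math.}, 36:295--312, 1976.

\end{thebibliography}
\end{document}
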